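# TWO ROUNDS OR THREE: EXACT EXPRESSIVITY OF INCIDENCE-STRUCTURED KERNEL MIXING ON COMBINATORIAL COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A CCMamba-K layer aggregates over incidences three times. Its known analysis places a depth-$T$ network between $T$ and $3T$ rounds of the combinatorial complex Weisfeiler–Leman test (1-CCWL), and the lower bound requires an idealized architecture. We determine the expressive power exactly at every depth. It is that of a refinement over walks of length two or, equivalently, of homomorphism counts from an explicit class of trees. For analytic non-polynomial activations and feature maps, almost every parameter choice attains this power on all complexes simultaneously, with gates and LayerNorm in place, at hidden width two and kernel dimension one. The number of guaranteed 1-CCWL rounds is exactly $2T$. It drops to exactly $T$ for polynomial kernels. Normalizing the kernel response, which had been avoided on grounds of expressivity, raises it to exactly $3T$. Finally, $\lceil n/3\rceil$ layers match the full test on complexes with at most $n$ cells, which is optimal up to $O(\sqrt n)$.

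## 1 INTRODUCTION

Combinatorial complexes describe graphs, hypergraphs, and simplicial and cellular complexes through ranked cells and their incidences (Hajij et al., 2022). As on graphs (Xu et al., 2019; Morris et al., 2019), networks on these domains are commonly measured against colour refinement (Bodnar et al., 2021; Akbari et al., 2026). The usual comparison pairs one layer with one round, and it loses precision when a layer contains several aggregations.

CCMamba-K (Anonymous, 2027) is such an architecture. Each layer performs incidence lifting, kernel mixing, and inter-rank fusion. Theorem 1 of that work bounds $T$ layers above by $3T$ rounds of 1-CCWL and below by $T$ rounds. Both bounds take constant gates. The lower bound also assumes an injective kernel embedding, update, and readout, omits the LayerNorm block, and gives the update an additional input. Relaxing these assumptions is left open there. The same work keeps the mixer unnormalized because a weighted mean forgets multiplicities. We therefore ask: *What exactly can $T$ layers distinguish, and which parts of the layer decide it?*

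Our results are as follows:

- We replace the two bounds by an equality, for the gated layer with LayerNorm and without injectivity assumptions. The idealized network is no stronger than a generic network of width two (Theorem 1).
- We show that polynomial, non-polynomial, and normalized kernel mixing guarantee exactly one, two, and three rounds per layer. Normalization thus strictly increases expressivity at every depth (Theorem 2).
- We find the exact depth needed to count homomorphisms from each rooted tree (Theorem 3), and the asymptotically exact depth needed to match 1-CCWL on $n$ cells (Theorem 4).

## 2 PRELIMINARIES

**Combinatorial Complexes.** A complex is a family of nonempty subsets of a finite set, called cells, with an inclusion-monotone rank function $\mathrm{rk}$. Ranks lie in a fixed range $\{0,\dots,k_{\max}\}$ with $k_{\max}\ge1$. We write $\sigma\sim\tau$ if one cell contains the other and their ranks differ by one; this defines the *incidence graph*. The neighbourhood $\mathcal N(\sigma)$ splits by rank into $\mathcal N^-(\sigma)$ and $\mathcal N^+(\sigma)$. Each cell has a label $\ell(\sigma)$, consisting of its rank and a feature vector from a fixed countable set with infinitely many elements, such as the rational vectors. Two complexes are compared on their disjoint union.

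**Colour Refinement.** All colourings below determine the rank. We write $c\succeq c'$ if $c'$ is a function of $c$, and $c\equiv c'$ if each is a function of the other. One round of 1-CCWL is

$$\mathsf Rc(\sigma)=\big(c(\sigma),\{\!\{c(\tau):\tau\sim\sigma\}\!\}\big).$$

By induction, $\mathsf R^{j+1}c(\sigma)$ carries the same information as $c(\sigma)$ together with $\{\!\{\mathsf R^jc(\tau):\tau\sim\sigma\}\!\}$. A colouring *separates* two complexes if their colour histograms differ. It is *stable* if $\mathsf Rc\equiv c$.

## 3 KERNEL MIXING ON COMBINATORIAL COMPLEXES

### 3.1 The CCMamba-K Layer

We recall the layer of Anonymous (2027), with unsigned incidences and without dropout. It acts on features $h_\sigma\in\mathbb R^d$ and uses a feature map $\psi:\mathbb R^d\to\mathbb R^r$ with kernel $\kappa(q,k)=\psi(q)^\top\psi(k)$. Lifting, mixing, and fusion are

$$X_\sigma=W_{\mathrm{rk}(\sigma)}\Big[h_\sigma\,\Big\|\sum_{\tau\in\mathcal N^-(\sigma)}h_\tau\,\Big\|\sum_{\tau\in\mathcal N^+(\sigma)}h_\tau\Big]\in\mathbb R^d, \tag{1}$$

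$$y_\sigma=\sum_{\tau\sim\sigma}a_{\sigma\tau}\,\kappa(q_\sigma,k_\tau)\,v_\tau,\qquad z_\sigma=\sum_{\tau\sim\sigma}a_{\sigma\tau}\,\psi(k_\tau), \tag{2}$$

$$C^\pm_\sigma=\sum_{\tau\in\mathcal N^\pm(\sigma)}[\,y_\tau\,\|\,z_\tau\,], \tag{3}$$

where $q=W_QX$, $k=W_KX$, and $v=W_VX$. The update is

$$\hat h_\sigma=\mathrm{LN}\big(h_\sigma+\phi_1(h_\sigma,\phi_2(C^-_\sigma\|C^+_\sigma))\big),\qquad h'_\sigma=\mathrm{LN}\big(\hat h_\sigma+\mathrm{FFN}(\hat h_\sigma)\big). \tag{4}$$

Let $\delta_{\sigma\tau}$ be the number of neighbours of $\sigma$ of rank $\mathrm{rk}(\tau)$. The gates have separate parameters for each ordered pair of ranks:

$$a_{\sigma\tau}=\mathrm{sigmoid}\big(\mathrm{MLP}_{\rm str}[(\delta_{\tau\sigma}+1)^{-1/2},(\delta_{\sigma\tau}+1)^{-1/2}]\big)\cdot\mathrm{sigmoid}\big(\mathrm{MLP}_\Delta[h_\sigma]\big). \tag{5}$$

Each LayerNorm is $\mathrm{LN}(x)=\gamma\odot\Lambda(x)+\beta$, with its own learnable $\gamma,\beta$. Here $\Lambda(x)=\Pi x/\sqrt{\|\Pi x\|^2/d+\varepsilon}$, the map $\Pi$ subtracts the coordinate mean, and $\varepsilon>0$ is fixed.

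### 3.2 Network Classes

**Definition 1 (Standard network).** *A standard network computes $h^{(0)}=\mathrm{MLP}(\ell)$, applies $T$ layers (1)–(5) with separate parameters, and outputs $\sum_\sigma h^{(T)}_\sigma$. We require $d\ge2$, $r\ge1$, and a real-analytic $\psi$. All MLPs, including $\phi_1,\phi_2$ and FFN, have biases and one hidden layer of any positive width, with a real-analytic non-polynomial activation $s$.*

This covers GELU, SiLU, and tanh activations, and Fourier and exponential feature maps.

**Definition 2 (General network).** *A general network retains (1)–(3) but allows any width, any label embedding, and any $\psi$ into an inner-product space. Its gates are arbitrary functions of the* states *$(\mathrm{rk},|\mathcal N^-|,|\mathcal N^+|,h,X)$ of the two cells. Its update is an arbitrary function of $(\mathrm{rk}(\sigma),h_\sigma,y_\sigma,z_\sigma,C^-_\sigma,C^+_\sigma)$, and its readout is any function of the final feature multiset.*

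Both standard networks and the idealized networks of Anonymous (2027) are general networks.

**Definition 3 (Normalized network).** *A normalized network is obtained from a standard network by replacing $y_\tau$ in (3) with*

$$\tilde y_\tau=y_\tau\big/\big(\eta+\psi(q_\tau)^\top z_\tau\big),$$

*while keeping the block $z_\tau$. We allow either (a) $\eta>0$ and any non-polynomial $\psi$ with $\kappa>0$, or (b) $\eta=0$ and the coordinatewise exponential $\psi$.*

## 4 ANALYSIS OF THE KERNEL MIXING LAYER

No nonlinearity is applied to the sums in (2) before they enter (3). A cell therefore sees the walks of length two that leave it, but need not see which of them share their middle cell. The following refinement records this information.

**Definition 4 (Kernel refinement).** *For a colouring $c$, let*

$$\mathsf Kc(\sigma)=\Big(c(\sigma),\ \{\!\{(\mathsf Rc(\tau),\mathsf Rc(\rho)):\sigma\sim\tau\sim\rho\}\!\}\Big),$$

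*where $\rho=\sigma$ is allowed.*

Both $\mathsf R$ and $\mathsf K$ preserve $\succeq$.

**Lemma 1.** *For every colouring $c$, we have $\mathsf R^3c\succeq\mathsf Kc\succeq\mathsf R^2c$.*

Below, "almost every" refers to Lebesgue measure on the parameters of a fixed architecture. The exceptional set does not depend on the complexes.

**Theorem 1 (Exact expressivity).** *Let $T\ge1$.*

*(i) **Upper bound.** In every general network, $h^{(T)}$ is a function of $\mathsf K^T\ell$. In every normalized network, it is a function of $\mathsf R^{3T}\ell$.*

*(ii) **Matching lower bound.** If $\psi$ is non-polynomial, almost every standard network satisfies $h^{(T)}\equiv\mathsf K^T\ell$ across all complexes. Its outputs on two complexes differ if and only if $\mathsf K^T\ell$ separates them.*

*(iii) **Normalized mixing.** Almost every normalized network satisfies the conclusions of (ii) with $\mathsf R^{3T}\ell$ in place of $\mathsf K^T\ell$.*

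The requirement $d\ge2$ is necessary, since LayerNorm is constant when $d=1$.

We say that a network *guarantees $j$ rounds* if its outputs differ on every pair of complexes separated by $\mathsf R^j\ell$.

**Theorem 2 (One, two, or three rounds per layer).** *Consider networks of depth $T\ge1$.*

*(i) If $\psi$ is a nonzero polynomial map, almost every standard network guarantees $T$ rounds, and none guarantees $T+1$.*

*(ii) If $\psi$ is non-polynomial, almost every standard network guarantees $2T$ rounds. No general network guarantees $2T+1$: all of them fail on one pair of connected featureless hypergraphs with $16T+6$ cells, in which each cell has at most four neighbours.*

*(iii) Almost every normalized network guarantees $3T$ rounds, and none guarantees $3T+1$.*

*(iv) Almost every network in (ii) separates two labelled graphs that $3T-1$ rounds do not separate.*

Thus both ends of $\mathsf R^{3T}\ell\succeq\mathsf K^T\ell\succeq\mathsf R^{2T}\ell$ are optimal for every $T$. Part (iii) is compatible with Proposition 5 of Anonymous (2027), which considers the normalized response in isolation. Within a full layer, multiplicities can be recovered, and the division supplies the nonlinearity missing between (2) and (3).

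The loss of one round per layer is a higher-order effect.

**Proposition 1 (Graphs).** *On simple graphs, viewed as complexes of nodes and edges, $\mathsf K^T\ell\equiv\mathsf R^{3T}\ell$ on the nodes.*

We next identify the patterns that each depth can count. A *pattern* is a labelled rooted tree $F$ in which adjacent nodes have ranks differing by one. Let $\hom(F,\sigma)$ count the label-preserving homomorphisms from $F$ to the incidence graph that send the root to $\sigma$.

**Definition 5 (Branching height).** *A single node has $\mathrm{bh}=0$. Otherwise, let $m$ be the largest branching height of a child subtree of the root. Then*

$$\mathrm{bh}(F)=\begin{cases}m+2&\text{if }m\equiv1\pmod 3\text{ and at least two children attain }m,\\ m+1&\text{otherwise.}\end{cases}$$

**Theorem 3 (Exact depth of every pattern).** *Two cells have the same $\mathsf K^T\ell$-colour if and only if their homomorphism counts agree for all patterns with $\mathrm{bh}\le3T$. For each pattern $F$, the least $T$ such that $\mathsf K^T\ell$ determines $\hom(F,\cdot)$ on all complexes is $\lceil\mathrm{bh}(F)/3\rceil$.*

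For example, a path of height $j$ needs $\lceil j/3\rceil$ layers, whereas a complete binary tree of height $j$ needs $\lceil j/2\rceil$.

Two rounds per layer might suggest that $n/2$ layers are needed on complexes with $n$ cells. However, a layer can lose a round only when the refinement is splitting colour classes quickly.

**Theorem 4 (Optimal depth in the number of cells).** *Let $D(n)$ be the least $T$ such that $\mathsf K^T\ell$ separates every pair of complexes with at most $n$ cells each that 1-CCWL separates in some round. Then*

$$n/3-O(\sqrt n)\ \le\ D(n)\ \le\ \lceil n/3\rceil .$$

*The lower bound holds on featureless graphs and also applies to normalized networks.*

Complete proofs are in Appendix B.

## 5 DISCUSSION

At fixed depth, the distinguishing power of CCMamba-K is decided by the placement of its nonlinearities. Once the kernel is analytic and non-polynomial, greater width, an infinite-dimensional kernel, and richer gates as in Definition 2 add no distinctions. Dividing by the kernel mass does add them, and it requires no further aggregation.

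Our attainment results assume exact real arithmetic, analytic maps, and countably many possible features. They give no numerical separation margin and make no claim about training. The upper bound and counterexample for general networks need no regularity, so they also cover ReLU and ELU. We do not treat signed incidences or the order-dependent variant CCMamba-S.

## A RELATED WORK

**Layers and refinement rounds.** The closest result is Theorem 1 of Anonymous (2027), whose accounting of three aggregations per layer we reuse. Baris (2026) places $t$ rounds of four-channel refinement between $t$ and $2t$ rounds on the Hasse graph and shows that the factor two is attained. That rule, like the cellular refinement of Bodnar et al. (2021), records pairs of colours along walks of length two. Our rule applies this device after a lifting round. Barceló et al. (2025) study how omitting activations restricts message passing to sums over walks. The normalization in Definition 3 is that of linear attention (Katharopoulos et al., 2020).

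**Generic networks of small width.** Amir et al. (2023) and Bravo et al. (2024) show that analytic message passing of width one matches colour refinement, one round per layer. We borrow their genericity argument, and the invariant of rational linear independence from the latter. Here the invariant must survive a factorized kernel, two consecutive sums, gates, and LayerNorm.

**Homomorphism counts and hard instances.** Tree homomorphisms characterize colour refinement (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) measure architectures by the patterns they count, and Černý (2025) relates coloured walks to generalized caterpillars. Branching height resembles the Horton–Strahler number, with ties penalized at every third level. Our parity gadgets descend from Cai et al. (1992). Grohe (1999) chained such gadgets, and Roberson (2022) used them to separate homomorphism counts. The lower bound in Theorem 4 adapts the chains of Krebs and Verbitsky (2015).

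**Distinction from existing works.** Table A.1 summarizes the comparison at depth $T$.

Table A.1: Guaranteed 1-CCWL rounds and exact distinguishing power.

| Network | Guaranteed rounds | Exact power |
|---|---|---|
| Idealized, as analyzed by Anonymous (2027) | between $T$ and $3T$ | not determined |
| Standard, nonzero polynomial $\psi$ | exactly $T$ | not determined |
| Standard, non-polynomial $\psi$ | exactly $2T$ | $\mathsf K^T\ell$; trees with $\mathrm{bh}\le3T$ |
| Normalized | exactly $3T$ | $\mathsf R^{3T}\ell$ |

## B THEORETICAL PROOF

We first identify the networks with refinements (B.1–B.2). We then characterize the refinement by trees (B.3), construct the separating examples (B.4), and bound the depth (B.5).

### B.1 Kernel Refinement and the Upper Bound

*Proof for Lemma 1.* The colour $\mathsf R^2c(\tau)$ determines the multiset

$$E(\tau)=\{\!\{(\mathsf Rc(\tau),\mathsf Rc(\rho)):\rho\sim\tau\}\!\}.$$

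The multiset in $\mathsf Kc(\sigma)$ is $\sum_{\tau\sim\sigma}E(\tau)$, so $\mathsf R^3c\succeq\mathsf Kc$.

All cells in a class $P$ of $\mathsf Rc$ have the same degree. If that degree is positive, divide the number of walks $\sigma\sim\tau\sim\rho$ with $\tau\in P$ by it to obtain $|\mathcal N(\sigma)\cap P|$. If it is zero, this intersection is empty. Hence $\mathsf Kc\succeq\mathsf R^2c$. □

*Proof of Theorem 1(i).* Suppose $c\succeq h$. Then $\mathsf Rc$ determines the state of each cell, so every summand of (2) is a function of the $\mathsf Rc$-colours of its two cells. It follows that $\mathsf R^2c(\sigma)$ determines $y_\sigma,z_\sigma$, and that $\mathsf Kc(\sigma)$ determines $C_\sigma^\pm$. Lemma 1 gives $\mathsf Kc\succeq h'$.

In a normalized network, $\mathsf R^2c(\tau)$ determines $\tilde y_\tau$ and $z_\tau$, so $\mathsf R^3c\succeq h'$. Induction from $c=\ell$ proves both claims. □

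*Proof for Proposition 1.* Let $e=\{u,w\}$ be an edge. It contributes the pairs $(\mathsf Rc(e),\mathsf Rc(u))$ and $(\mathsf Rc(e),\mathsf Rc(w))$ to $\mathsf Kc(u)$. The multiset of pairs of the first kind is known from $\mathsf R^2c(u)$ and can be subtracted. Each remaining pair, together with $\mathsf Rc(u)$, determines $\mathsf R^2c(e)$. Thus $\mathsf Kc\equiv\mathsf R^3c$ on nodes, and consequently $\mathsf{RK}c\equiv\mathsf R^4c$ on edges.

Next, $\mathsf Kc(e)=(c(e),E(u)+E(w))$. Given $\mathsf R^2c(u)$, subtraction recovers $E(w)$, hence $\mathsf R^2c(w)$ and $\mathsf R^3c(e)$. So $\mathsf{RK}c\equiv\mathsf R^4c$ on nodes as well. By induction, $\mathsf{RK}^t\ell\equiv\mathsf R^{3t+1}\ell$. On nodes we conclude $\mathsf K^T\ell\equiv\mathsf R^3\mathsf K^{T-1}\ell\equiv\mathsf R^{3T}\ell$. □

### B.2 Attainment by Generic Parameters

A real-analytic map on a Euclidean space that is not identically zero vanishes only on a null set. Hence countably many such maps are simultaneously nonzero almost everywhere. In particular, finitely many linearly independent analytic functions take $\mathbb Q$-linearly independent, and thus distinct, values almost everywhere. We call such parameter choices *generic*.

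**Lemma 2 (Independence).** *Each of the following finite families of functions is linearly independent.*

*(a) $(w,b)\mapsto g(w^\top x_i+b)$, for analytic non-polynomial $g:\mathbb R\to\mathbb R$ and distinct vectors $x_i$.*

*(b) $(u,b,u',b')\mapsto\kappa(x_iu+b,\,x_i'u'+b')$, for analytic non-polynomial $\psi$ and distinct pairs $(x_i,x_i')\in\mathbb R^2$.*

*(c) $t\mapsto\Lambda(x_i+tu)$, for distinct mean-zero vectors $x_i\in\mathbb R^d$, $d\geq 2$, and a suitable mean-zero unit vector $u$.*

*Proof.* In each case, suppose a combination with coefficients $\lambda_i$ vanishes identically.

(a) Choose $w_0$ such that the numbers $w_0^\top x_i$ are distinct. Put $w=tw_0$ and differentiate $j$ times at $t=0$. This gives $g^{(j)}(b)\sum_i\lambda_i(w_0^\top x_i)^j=0$. No $g^{(j)}$ vanishes identically, so the Vandermonde determinant gives $\lambda=0$.

(b) The Taylor series of $\psi$ at $0$ has infinitely many nonzero homogeneous terms. Choose $u_0$ at which none of them vanishes. Then $f(t)=\psi(tu_0)$ is non-polynomial. Restrict all four vector parameters to multiples of $u_0$ and differentiate in $u,u'$ at zero. We obtain

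$$\langle f^{(j)}(t),f^{(j')}(t')\rangle\sum_i\lambda_i\,x_i^j(x_i')^{j'}=0\qquad\text{for all }j,j',t,t'.$$

Suppose the inner product vanished identically, with $j\le j'$ say. Differentiating $j'-j$ times in $t$ and setting $t=t'$ would give $f^{(j')}\equiv0$, a contradiction. So all the sums vanish, and polynomial interpolation gives $\lambda=0$.

(c) Choose $u$ such that the numbers $\alpha_i=u^\top x_i$ are distinct. Put $\beta_i=(\|x_i\|^2-\alpha_i^2+d\varepsilon)^{1/2}>0$. Then

$$u^\top\Lambda(x_i+tu)=\frac{\sqrt d\,(t+\alpha_i)}{\sqrt{(t+\alpha_i)^2+\beta_i^2}}.$$

Continue the relation analytically along $t=-\alpha_i+\sqrt{-1}\,\xi$ for $0\le\xi<\beta_i$. The $i$-th function is unbounded there. The others stay bounded, because the zeros of their radicands have different real parts. Hence $\lambda_i=0$. □

Call a feature assignment $h$ on a finite complex *free* if it determines the rank, its last coordinate is $1$, and its distinct values are $\mathbb Q$-linearly independent. We regard $h$ itself as a colouring.

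**Lemma 3 (One layer).** *Let $h$ be free. There are layer parameters for which $h'$ is free and:*

❶ *$h'\succeq\mathsf Rh$, for a standard layer with $\psi\not\equiv0$;*

❷ *$h'\succeq\mathsf Kh$, for a standard layer with non-polynomial $\psi$;*

❸ *$h'\succeq\mathsf R^3h$, for a normalized layer.*

*Proof.* ▶ **Lifting.** By freeness, the concatenation in (1) carries exactly the information $\mathsf Rh(\sigma)$. A generic linear functional $x_\sigma$ of it therefore satisfies $x\equiv\mathsf Rh$. Using the constant coordinate of $h_\sigma$, choose all lifting matrices so that $X_\sigma=(x_\sigma,0,\dots,0,1)$. Queries, keys, and values can now be arbitrary affine functions of $x$.

Fix cells $\sigma,\sigma'$ with $h_\sigma=h_{\sigma'}$. Suppose $C^\pm_\sigma=C^\pm_{\sigma'}$ for *all* choices of $W_Q,W_K,W_V$ and the gate parameters. We show that the two cells have the same target colour, namely $\mathsf Rh$, $\mathsf Kh$, or $\mathsf R^3h$.

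▶ **Gates.** This step applies in all three cases. Let $j=\mathrm{rk}(\sigma)$ and fix a sign. Make every key equal to a vector $k_0$ with $\psi(k_0)\ne0$. Send the gates from rank $j\pm2$ to rank $j\pm1$, if present, to zero by letting an output bias tend to $-\infty$. Equality persists in this limit.

The function $g=\mathrm{sigmoid}\circ s$ is analytic, bounded, and nonconstant, hence non-polynomial. By (5), we can make the $z$-block of $C^\pm_\sigma$ equal to

$$\sum_{\tau\in\mathcal N^\pm(\sigma)}\delta_{\tau\sigma}\;g\big(w(\delta_{\tau\sigma}+1)^{-1/2}+b\big)\,g(w'^\top h_\tau+b')\;\psi(k_0).$$

The two factors involving $g$ have separate parameters. By Lemma 2(a), their products are linearly independent over distinct pairs $(h_\tau,\delta_{\tau\sigma})$. Since $\delta_{\tau\sigma}\ge1$, treating both signs gives

$$\{\!\{(h_\tau,\delta_{\tau\sigma}):\tau\sim\sigma\}\!\}=\{\!\{(h_\tau,\delta_{\tau\sigma'}):\tau\sim\sigma'\}\!\}. \tag{6}$$

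In particular $\mathsf Rh(\sigma)=\mathsf Rh(\sigma')$, as needed for ❶.

▶ **Unnormalized mixing.** Set all gates to $1/4$, and take $v=e_1$, $q=xu+b$, and $k=xu'+b'$. Put

$$U_\tau=\sum_{\rho\sim\tau}\kappa(x_\tau u+b,\,x_\rho u'+b').$$

The first coordinate of $C^-_\sigma+C^+_\sigma$ is $\frac14\sum_{\tau\sim\sigma}U_\tau$. By Lemma 2(b), the multisets of pairs $(x_\tau,x_\rho)$ along walks from $\sigma$ and from $\sigma'$ agree. Thus $\mathsf Kh(\sigma)=\mathsf Kh(\sigma')$, as needed for ❷.

▶ **Normalized mixing, $\eta>0$.** Keep these queries, keys, and values. By Lemma 2(b), generic $u,b,u',b'$ give distinct positive numbers $U_\tau$ to distinct $\mathsf R^2h$-classes of non-isolated cells. Set all gates to a constant $a\in(0,1)$. The first coordinate of $C^-_\sigma+C^+_\sigma$ becomes

$$\sum_{\tau\sim\sigma}\frac{aU_\tau}{\eta+aU_\tau}.$$

As rational functions of $a$, the terms of distinct classes have distinct poles. So $\sigma$ and $\sigma'$ have equally many neighbours in each $\mathsf R^2h$-class, and their $\mathsf R^3h$-colours agree.

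▶ **Normalized mixing, $\eta=0$.** Take constant gates, $v=xe_1$, $k=\beta xe_1$, and $q=(\alpha x+\log((d-1)\lambda))e_1$, with $\beta,\lambda>0$. Then $\kappa(q_\tau,k_\rho)=(d-1)(1+\lambda e^{\alpha x_\tau+\beta x_\rho})$. Write $\mathbb E$ for the average over $\rho\sim\tau$, and put

$$U_\tau=\mathbb E\,e^{\alpha x_\tau+\beta x_\rho},\qquad\mu_\tau=\mathbb E\,x_\rho,\qquad\nu_\tau=\frac{\mathbb E\,x_\rho e^{\beta x_\rho}}{\mathbb E\,e^{\beta x_\rho}}.$$

The first coordinate of $\tilde y_\tau$ is

$$\nu_\tau+\frac{\mu_\tau-\nu_\tau}{1+\lambda U_\tau}.$$

As a function of $(\alpha,\beta)$, $U_\tau$ determines $x_\tau$ and the distribution of $x_\rho$. Since $x_\tau$ determines the degree, this function determines $\mathsf R^2h(\tau)$. Fix generic $\alpha$ and $\beta>0$, so that distinct classes have distinct values $U_\tau$.

Call $\tau$ *uniform* if $x$ is constant on $\mathcal N(\tau)$. For non-uniform $\tau$ we have $\nu_\tau>\mu_\tau$, because the weights $e^{\beta x}$ are strictly increasing. Comparing poles in $\lambda$ shows that $\sigma$ and $\sigma'$ have equally many neighbours in each non-uniform class. Remove these neighbours from (6). For a uniform $\tau\sim\sigma$, every neighbour of $\tau$ has colour $\mathsf Rh(\sigma)$. So $\mathsf R^2h(\tau)$ is determined by $h_\tau$, $\delta_{\tau\sigma}$, and $\mathsf Rh(\sigma)=\mathsf Rh(\sigma')$. The uniform classes therefore have equal multiplicities too, as needed for ❸.

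▶ **Update.** We have shown that if two cells have equal $h$ and different target colours, some mixing parameters give them different $C=(C^-\|C^+)$. Generic mixing parameters do so for all such pairs at once. Then $(h,C)$ determines the target colour.

By Lemma 2(a), one hidden unit makes $\phi_2$ injective on the finitely many values of $C$. Likewise, some scalar $f=s(w^\top(h\|\phi_2(C))+b)$ is injective on the values of $(h,C)$. Set $\phi_1=\lambda fu_0$ with $u_0\ne0$ of mean zero. For large $\lambda$, the vector $\Pi(h+\phi_1)$ is injective on these values. The map $\Lambda$ is injective on mean-zero vectors, since it preserves direction and is strictly increasing in length. With unit gain and zero bias, $\hat h$ therefore has mean zero and determines $(h,C)$.

Let the FFN output the constant $tu$, with $u$ from Lemma 2(c) and $t$ generic. The distinct vectors $\Lambda(\hat h+tu)$ are then $\mathbb Q$-linearly independent and determine $\hat h$. In the last LayerNorm take $\gamma=(1,\dots,1,0)$ and $\beta=(0,\dots,0,1)$. The first $d-1$ coordinates of a mean-zero vector determine it linearly, so independence is preserved. Hence $h'$ is free and determines the target colour. □

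*Proof of Theorem 1(ii) and (iii).* Fix two complexes. By Lemma 2(a), a generic embedding $h^{(0)}=(s(w^\top\ell+b),0,\dots,0,1)$ is free on their union and determines $\ell$. Apply Lemma 3 $T$ times. This gives parameters for which $h^{(T)}$ is free and determines $\mathsf K^T\ell$, respectively $\mathsf R^{3T}\ell$.

For these parameters, different colours give different features. By freeness, different colour histograms also give different sums. All features are analytic in the full parameter vector, so each of these inequalities holds almost everywhere. There are only countably many pairs of labelled complexes up to isomorphism, so one null set covers all exceptions. Part (i) gives the converse implications. □

Using ❶, the same argument shows that almost every standard network with $\psi\not\equiv0$ guarantees $T$ rounds.

### B.3 Homomorphism Counts

*Proof of Theorem 3.* Let $Af(\sigma)=\sum_{\tau\sim\sigma}f(\tau)$. If $F$ has root label $\lambda$ and child subtrees $F_i$, then

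$$\hom(F,\cdot)=\mathbf 1_{\ell=\lambda}\prod_iA\hom(F_i,\cdot). \tag{7}$$

Definition 5 is equivalent to the following criterion: $\mathrm{bh}(F)\le j$ if and only if every child has branching height at most $j-1$ and, when $j\equiv2\pmod3$, at most one child attains $j-1$. In particular, deleting children or lowering their branching heights cannot increase $\mathrm{bh}$. We call this *monotonicity*.

▶ **Patterns that are counted.** On a finite complex, let $V_j$ be the span of the functions $\hom(F,\cdot)$ with $\mathrm{bh}(F)\le j$. Let $\mathcal A(c)$ be the space of real functions of the colouring $c$. Recall that a unital algebra of functions on a finite set consists of all functions that are constant on the joint level sets of its generators.

Put $c_t=\mathsf K^t\ell$. We prove $V_{3t}=\mathcal A(c_t)$ by induction; the case $t=0$ is immediate. The spaces $V_j$ are nested. By (7) and the criterion, for $j\ge1$ with $j\not\equiv2\pmod3$, the space $V_j$ is the algebra generated by $V_0$ and $AV_{j-1}$. Thus $V_{3t+1}$ is generated by $V_{3t}$ and $AV_{3t}$, and equals $\mathcal A(\mathsf Rc_t)$.

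At the next level only one child may have branching height $3t+1$, so

$$V_{3t+2}=V_{3t+1}+\operatorname{span}\{f\cdot Ag:f,g\in V_{3t+1}\}.$$

Therefore $V_{3t+3}$ is generated by $\mathcal A(c_t)$ and the functions $A\mathbf 1_P$ and $A(\mathbf 1_P\,A\mathbf 1_Q)$, where $P,Q$ range over the classes of $\mathsf Rc_t$. The last functions are the multiplicities in Definition 4, and they determine $A\mathbf 1_P$ as in Lemma 1. Hence $V_{3t+3}=\mathcal A(c_{t+1})$.

Applied to disjoint unions, this proves the first assertion. It also shows that $\lceil\mathrm{bh}(F)/3\rceil$ layers suffice for $F$.

▶ **Patterns that are not counted.** Suppose $\mathrm{bh}(F)>3T$. For a node $v$ of $F$ with set of children $\mathrm{ch}(v)$, create a fibre $\{v\}\times\{\pm1\}^{\mathrm{ch}(v)}$ whose elements carry the label of $v$. For $u\in\mathrm{ch}(v)$, join $(v,x)$ to $(u,y)$ when $x_u=\prod_iy_i$; the empty product is $1$.

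This graph is the incidence graph of a complex. Indeed, represent each of its nodes by the set of nodes reachable from it along rank-decreasing paths, including itself. These sets are distinct, and containment between adjacent ranks is exactly adjacency.

Expand a function on the fibre of $v$ as $\sum_S\hat f_v(S)\chi_S$, where $\chi_S(x)=\prod_{u\in S}x_u$. On this fibre, a child $u$ and the parent $p$, if any, contribute to $Af$ the terms

$$2^{|\mathrm{ch}(u)|-1}\big(\hat f_u(\emptyset)+\hat f_u(\mathrm{ch}(u))\,x_u\big),\qquad 2^{|\mathrm{ch}(p)|-1}\big(\hat f_p(\emptyset)+\hat f_p(\{v\})\,\chi_{\mathrm{ch}(v)}\big). \tag{8}$$

Let $F_v$ be the subtree at $v$, and let $F_{v,S}$ retain only the children in $S$. We claim that for every pattern $F'$ and $f=\hom(F',\cdot)$,

$$\hat f_v(S)\ne0\quad\Longrightarrow\quad\mathrm{bh}(F_{v,S})\le\mathrm{bh}(F'). \tag{9}$$

We use induction on $F'$. If $\mathrm{bh}(F_v)\le\mathrm{bh}(F')$, the claim follows from monotonicity. Otherwise, let $F'_i$ be a child subtree of $F'$. Since $\mathrm{bh}(F_{p,\{v\}})>\mathrm{bh}(F'_i)$, induction makes the parent term of (8) constant for $\hom(F_i',\cdot)$. Induction also shows that, on the fibre of $v$, the function $A\hom(F'_i,\cdot)$ is a combination of $1$ and of those $x_u$ with $\mathrm{bh}(F_u)\le\mathrm{bh}(F'_i)$. If $\chi_S$ occurs in the product (7), the elements $u\in S$ are thus supplied by distinct factors $i$ satisfying this inequality. Monotonicity gives (9).

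Let $o$ be the root of $F$. By (9), every $f\in V_{3T}=\mathcal A(c_T)$ has $\hat f_o(\mathrm{ch}(o))=0$. On the other hand, (7) and (8) show that all coefficients of all homomorphism counts are nonnegative. Induction from the leaves then shows that $\hom(F_v,\cdot)$ has a positive coefficient of $\chi_{\mathrm{ch}(v)}$ on the fibre of $v$: take $x_u$ from the factor belonging to each child $u$. Hence $\hom(F,\cdot)\notin\mathcal A(c_T)$. □

### B.4 Optimality of the Number of Rounds

*Proof of Theorem 2.* The guarantees of $T$, $2T$, and $3T$ rounds follow from B.2 and Lemma 1. It remains to construct the examples.

▶ **Gluing two arms.** An *arm* consists of levels $L_0,\dots,L_{J-1}$, with incidences only between consecutive levels. Its last level is a copy $Y$ of $\{0,1\}^m$. Let $\pi(x)$ denote the parity of a word $x$, and let $Y_b=\{x:\pi(x)=b\}$.

Take a left and a right copy of the arm, and add the level $L_J=M=\{0,1\}^2$.

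- In $G$, join $(b,b')\in M$ to the left $Y_b$ and the right $Y_{b'}$.
- In $H$, join $(b,b')$ to the left $Y_b$ and the right $Y_b$.

Levels congruent to $J$ modulo $2$ consist of nodes. The other cells are hyperedges, identified with their sets of neighbours. In both arms below these sets are distinct and have at least two elements. Corresponding cells of $G$ and $H$ have the same degree.

Call a quantity *flat from $j$* if it is constant on $M$ and on each level $L_i$, $i\ge j$, of each arm. Suppose that every aggregation in the run on $G$ has two properties:

❶ The term that a cell of $Y$ would receive from a cell of $M$ does not depend on the sender.

❷ In each arm, a cell of $M$ would receive the same total from $Y_0$ as from $Y_1$.

Only incidences between $Y$ and $M$ differ in $G$ and $H$. Induction over the aggregations then shows that the two runs agree cell by cell.

▶ **Part (ii): construction.** Let $m=2$ and $J=2T+1$. For $1\le j\le T$, put

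$$L_{2j-1}=\{u^j_{i,b}:i\in\{1,2\},\,b\in\{0,1\}\},\qquad L_{2j}=\{e^j_x:x\in\{0,1\}^2\}.$$

Join $e^j_x$ to $u^j_{1,x_1}$ and $u^j_{2,x_2}$. For $j<T$, also join it to $u^{j+1}_{1,\pi(x)}$ and $u^{j+1}_{2,\pi(x)}$. Level $L_0$ is the single hyperedge $\{u^1_{1,1},u^1_{2,1}\}$.

Both hypergraphs are connected and have $16T+6$ cells. Every cell of level at least $2$ has four neighbours, two in each adjacent level. The node $u^1_{i,b}$ has degree $2+b$.

Assign the bit $b$ to $u^j_{i,b}$ and the bit $\pi(x)$ to $e^j_x$. One round recognizes levels $0$ and $1$ and the bits on level $1$. Inductively, round $j<J$ recognizes level $j$ and its bits. Its cells are those adjacent to level $j-1$ and outside level $j-2$. The bit of a hyperedge is the sum modulo $2$ of the bits of its neighbours in the preceding level, and the bit of a node is their common bit. Round $J$ therefore recognizes the cells of $M$ that have neighbours with both bits. There are two such cells in $G$ and none in $H$.

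▶ **Part (ii): failure of general networks.** We show that $h^{(t)}$ is flat from $2t+1$ for $t\le T$. This holds for $t=0$. Suppose it holds for some $t<T$. Then the states are flat from $2t+2$, and $[y\|z]$ is flat from $2t+3$. On level $2t+2$ of either arm, all receiving cells have the same state, so

$$[y\|z](e^{t+1}_x)=f_0+f_1(x_1)+f_2(x_2)$$

for a constant $f_0$ and functions $f_1,f_2$. The sums of this expression over $\{00,11\}$ and over $\{01,10\}$ coincide. Hence $C^\pm$, and with it $h^{(t+1)}$, is flat from $2t+3$.

Because $2t+2\le2T$, the states are flat on $Y$ and $M$, which gives ❶ and ❷ for lifting and mixing. For fusion, $[y\|z]$ is flat on $M$ and has equal sums on $Y_0$ and $Y_1$. Thus the network has the same output on $G$ and $H$.

▶ **Part (i): construction.** Let $\psi$ have degree $p$, and put $m=p+2$ and $J=T+1$. Take

$$L_0=[m]\times\{0,1\},\qquad L_j=[m]\times\{0,1\}^m\ \ (0<j<T),\qquad L_T=\{0,1\}^m.$$

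The bit of $(i,b)\in L_0$ is $b$, and the bit of a cell with word $x$ is $\pi(x)$. For $j<T$, let the block $B^j_{i,b}$ consist of the cells of $L_j$ with index $i$ and bit $b$. Join each cell of $L_{j+1}$ with word $x$ to all of $\bigcup_iB^j_{i,x_i}$. Features record the level and, on $L_0$ only, the bit. All cells of a level have the same number of neighbours in each adjacent level.

A cell of $L_{j+1}$ with word $x$ has $|B^j_{1,1}|\sum_ix_i$ neighbours with bit $1$ in $L_j$. By induction, round $j$ determines the bits on $L_j$. As above, round $T+1$ separates $G$ and $H$.

▶ **Part (i): failure of polynomial kernels.** A polynomial of degree less than $m$ has equal sums over the even and the odd words of $\{0,1\}^m$. Indeed, each monomial omits a variable, and flipping that variable exchanges the two classes.

We show that $h^{(t)}$ is flat from $t+1$ for $t\le T$. This holds for $t=0$; suppose it holds for some $t<T$. Then $X$ is flat from $t+2$, and on level $t+1$ it is an affine function of the word $x$. By (5), within each arm a gate whose target has level at least $t+1$ depends only on the two levels.

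On level $t+1$, the sums $\sum_\rho a_{\tau\rho}\psi(k_\rho)\otimes v_\rho$ and $z_\tau$ are therefore affine in $x$. Hence $[y\|z]$ is a polynomial in $x$ of degree at most $p+1<m$. The quantities $\psi(k)\otimes v$ and $\psi(k)$ that this level sends during mixing also have degree at most $p+1$. So the sum of any of these quantities over a block $B^{t+1}_{i,b}$, or over $Y_b$ when $t+1=T$, does not depend on $b$.

It follows that $[y\|z]$, $C^\pm$, and $h^{(t+1)}$ are flat from $t+2$. Lifting satisfies ❶ and ❷ because $h^{(t)}$ is flat on $Y$ and $M$. Mixing and fusion satisfy them by flatness on $M$ and the equal parity sums. The outputs on $G$ and $H$ coincide.

▶ **Parts (iii) and (iv).** Let $G_j$ and $H_j$ each consist of two paths with $j$ edges. Give the ordered endpoints the features $(a,a),(b,b)$ in $G_j$, and $(a,b),(b,a)$ in $H_j$. All other cells carry a third feature.

In the incidence graph the endpoints are at distance $2j$. After $j-1$ rounds, a colour depends only on the position of the cell and the feature of at most one endpoint, so the histograms agree. After $j$ rounds, the central cells of $H_j$ see both $a$ and $b$, which no cell of $G_j$ does. Taking $j=3T+1$ and using Theorem 1(i) completes (iii).

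For (iv), take $j=3T$. Let $F$ be the incidence graph of one path of $H_j$, rooted at its centre. Then $\mathrm{bh}(F)=3T$. The function $\hom(F,\cdot)$ vanishes on $G_j$ but not on $H_j$. By Theorem 3, $\mathsf K^T\ell$ separates the pair, and Theorem 1(ii) applies. □

### B.5 Depth in the Number of Cells

Write $|c|$ for the number of classes of $c$ on a given finite complex.

**Lemma 4 (Three new classes per layer).** *If $\mathsf Kc$ is not stable, then $|\mathsf Kc|\ge|c|+3$.*

*Proof.* If any of $c,\mathsf Rc,\mathsf R^2c$ were stable, Lemma 1 would make $\mathsf Kc$ stable. Hence

$$|c|<|\mathsf Rc|<|\mathsf R^2c|<|\mathsf R^3c|.$$

If $|\mathsf R^2c|\ge|c|+3$, the claim follows from Lemma 1. Otherwise $\mathsf R^2c$ arises from $\mathsf Rc$ by splitting a single class $P$ into two parts $P_0,P_1$. For some class $Q$ of $\mathsf Rc$, the cells of $P_0$ and $P_1$ have different numbers $b_0\ne b_1$ of neighbours in $Q$.

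Put $n_i=|\mathcal N(\sigma)\cap P_i|$. The colour $\mathsf Kc(\sigma)$ determines $n_0+n_1$ by Lemma 1. It also determines $b_0n_0+b_1n_1$, the number of walks from $\sigma$ through $P$ to $Q$. So it determines $n_0$ and $n_1$. All other classes of $\mathsf R^2c$ are classes of $\mathsf Rc$. Therefore $\mathsf Kc\equiv\mathsf R^3c$, which has at least $|c|+3$ classes. □

*Proof of Theorem 4.* ▶ **Upper bound.** Let 1-CCWL separate $G$ and $H$, each with at most $n$ cells, and put $c_t=\mathsf K^t\ell$ on their union. Suppose $c_T$ does not separate them. Then every class meets $G$, so $|c_T|\le n$.

If $c_T$ were stable, it would determine $\mathsf R^j\ell$ for every $j$ and would separate the pair. Thus $c_T$ is not stable. Neither is any earlier $c_t$, because $\mathsf K$ fixes stable partitions. Lemma 4 gives $1+3T\le n$, which is false for $T=\lceil n/3\rceil$.

▶ **Lower bound.** Fix $m\ge2$. Build a graph $G$ starting from a leaf. Repeat the following $m$ times: append a path with $m$ edges, then a hexagon that is entered and left at opposite nodes. Finish with another path with $m$ edges that ends at a node of a triangle. This graph has $n_m=2m^2+13m+6$ cells.

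Write the last hexagon as $v\,a_1a_2\,w\,b_1b_2$, with entry node $v$. Obtain $H$ by replacing the edges $a_2w$ and $b_2v$ with $a_2v$ and $b_2w$, respectively. This turns the hexagon into two triangles and identifies the cells of $G$ with those of $H$. The graph $H$ has a component without a leaf, whereas every cell of $G$ is connected to one. Hence 1-CCWL eventually separates them.

The incidence distance from the leaf to $v$ is $\Delta=2m^2+6m-6$. The cells at distance less than $\Delta$ from the leaf are the same in both graphs and have the same neighbours.

Give one type to the leaf and all nodes of degree three. Every other cell lies on one of the appended paths, or on an arc of three edges in a hexagon or triangle. Let its type record which of these two cases holds and its incidence distance to the nearer end. Apart from the leaves, cells of equal type have equal multisets of neighbouring types, across both graphs. By induction, the $\mathsf R^j\ell$-colour of a cell at distance at least $j$ from the leaf depends only on its type.

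A second induction shows that corresponding cells have equal colours in every round $j\le\Delta$. At distance at least $\Delta$ this follows from equality of types, and at smaller distance from equality of neighbourhoods. So neither $\mathsf R^{3T}\ell$ nor $\mathsf K^T\ell$ separates the pair when $3T\le\Delta=n_m-7m-12$. Choosing the largest $m$ with $n_m\le n$ gives $\Delta=n-O(\sqrt n)$. By Theorem 1(i), the bound also applies to normalized networks. □
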